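# Quasi-Monte Carlo for Integrands with Singularities on Unknown Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

**Summary.** We study integrands that are smooth along an unknown real analytic manifold $S$ of codimension $c$ and behave like $\mathrm{dist}(x,S)^{-A}$ across it, with $A<c/2$. Jumps and kinks are included. Let $\kappa$ be the dimension of the set of vectors normal to $S$, and put $\rho=1/2+(c/2-A)/\kappa$. Almost every randomly shifted Kronecker sequence has root mean square error $O(n^{-\rho+\epsilon})$. Equal weights suffice when $\rho\le1$; otherwise we need smooth weights and a periodic integrand. If the order $A$ is exact and the integral is nonzero, then no linear rule has a better exponent, when error is measured in mean square over location and by a low moment over orientation and scale. Curvature therefore slows every linear rule, by an amount that we determine for each $S$. This loss comes from linearity. A nonlinear estimate from a nonadaptive sparse grid has error $O(n^{-1+1/p+\epsilon})$ for every globally subanalytic integrand in $L^p$.

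## 1 Introduction

A linear rule estimates $I=\int_{[0,1]^d}f(x)\,dx$ by

$$\hat I=\sum_{i=1}^n w_if(x_i), \tag{1}$$

where the points and the real weights may be random but do not depend on $f$. Monte Carlo (MC), randomized quasi-Monte Carlo (RQMC), and importance sampling from a fixed density all have this form.

Owen (2006) showed that RQMC copes with a singularity like $\|x-z\|^{-A}$ without being told where $z$ is. Its expected error is $O(n^{-1+A/d+\epsilon})$. Such an integrand has moments of every order below $p=d/A$, so the rate can be read as $n^{-1+1/p+\epsilon}$. He ended by asking how far this advantage over MC extends among singular integrands.

Many singularities are not isolated. They arise where two particles meet, where a matrix loses rank, or where a payoff switches on. For sets in general position, the known RQMC exponents fall towards $1/2$ as $d$ grows. A jump across a hypersurface, for example, gives $n^{-1/2-1/(2d)}$.

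We show that the dimension which matters is not $d$. Let $S$ be a connected real analytic manifold of codimension $c$, and let $r$ be the largest rank of its second fundamental forms. The vectors normal to $S$ form a cone of dimension $\kappa=c+r$. For a singularity of order $A<c/2$, under the growth conditions of Section 5.1, the governing exponent is

$$\rho=\frac12+\frac{c/2-A}{\kappa}. \tag{2}$$

| Singularity | $c$ | $\kappa$ | $\rho$ |
|---|---|---|---|
| order $A$ at a point | $d$ | $d$ | $1-A/d$ |
| order $A$ on an affine subspace | $c$ | $c$ | $1-A/c$ |
| jump across $h(Lx)=0$, with $L$ an unknown $m\times d$ matrix | $1$ | $\le m$ | $\ge 1/2+1/(2m)$ |
| order $A$ on the $m\times m$ matrices of rank $m-1$, with $d=m^2$ | $1$ | $2m-1$ | $1/2+(1-2A)/(4m-2)$ |
| jump across a sphere | $1$ | $d$ | $1/2+1/(2d)$ |

Theorem 1 shows that a generic Kronecker sequence attains $n^{-\rho+\epsilon}$ without knowledge of $S$ or $A$. For $\rho>1$ it needs smooth weights and periodicity.

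Theorem 2 is a converse for each individual integrand of exact order $A$ with nonzero integral. Whatever points and weights are used in (1), the root mean square error over location is at least a multiple of $n^{-\rho}$, for a proportion of order at least $1/\log n$ of the orientations and scales. Under this criterion, Owen's exponent $1-1/p$, now with $p=c/A$, survives precisely when $S$ is flat.

Theorem 3 restores the exponent $1-1/p$ by giving up linearity, while still fixing all of the points in advance. It applies to every globally subanalytic $f\in L^p$. The singular set may then have corners, cusps and pieces of different dimensions.

Section 2 describes earlier work. Section 3 gives two bounds in terms of Fourier coefficients, and Section 4 collects notation and quoted results. Section 5 treats linear rules and Section 6 the nonlinear estimate. Section 7 discusses limitations.

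## 2 Literature

Lehman (1955) integrated unbounded functions of one variable using the multiples of an irrational number. Sobol' (1973) treated singularities on the boundary of the cube, and Owen (2006) treated unknown interior points. Basu & Owen (2018) considered the diagonal of the square. They reach $O(n^{-1+A+\epsilon})$ through a transformation that uses the position of the diagonal.

For the indicator of a set whose boundary has finite Minkowski content, He & Wang (2015) proved that scrambled nets have variance $O(n^{-1-1/d})$. Their exponents improve when the set is partly parallel to the coordinate axes. He (2018) and Liu (2024) combine such jumps with boundary singularities, and Liu (2025) obtains corresponding rates for medians of scrambled estimates. Ho & Owen (2026) summarize these bounds. The improvement in Theorem 1 needs no alignment with the axes.

Beck (1987) and Montgomery (1994) proved lower bounds of order $n^{-1/2-1/(2d)}$ for convex bodies, in mean square over translations, rotations and dilations. That criterion does not distinguish flat boundaries from curved ones. Weaker averages do, as Beck & Chen (1993) showed for half-planes and Brandolini, Colzani & Travaglini (1997) for polyhedra. At the other extreme, Dolgopyat & Fayad (2014) found the limit law of the error of random Kronecker sequences on strictly convex bodies. Formula (2) covers both extremes and the cases between them, in every codimension and for unbounded integrands. We know of no earlier lower bound that gives this exponent for arbitrary linear rules and each manifold.

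Several of our tools are classical. Weighted Kronecker rules go back to Haselgrove (1961), and averaging over the generator to Korobov and to Bakhvalov (1961). Lemma 2 is a form of the Cassels–Montgomery lemma; see Montgomery (1994) and, for signed weights, Vybíral (2020). The flat leaves in Lemma 3 are those of Hartman & Nirenberg (1959). The decomposition in Lemma 4 follows Seeger, Sogge & Stein (1991), whose results for degenerate phases assume a smooth factorization. We avoid that assumption by using the fact that the densities on the leaves are polynomials. Theorem 2 uses Frostman's construction and an energy estimate, as in Mattila (1995).

Section 6 combines the sparse grids of Smolyak (1963) with the thresholding of small coefficients, familiar from Donoho & Johnstone (1994) and from adaptive sparse grids (Bungartz & Griebel 2004). Korostelev & Tsybakov (1993) study nonlinear estimation of sets with smooth boundaries from nonadaptive samples.

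## 3 Use of Fourier Coefficients

Let $g\in L^2[0,1]^d$ be extended periodically, and write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. Fix points $x_i$ and weights $w_i$, and put $\mu_k=\sum_iw_ie(k\cdot x_i)$ for $k\in\mathbb Z^d$. For $\Delta\sim U[0,1]^d$, let $\sigma(g)$ be the root mean square error of $\sum_iw_ig(x_i+\Delta)$. Parseval's identity gives

$$\sigma(g)^2=|\hat g(0)|^2|\mu_0-1|^2+\sum_{k\ne0}|\hat g(k)|^2|\mu_k|^2. \tag{3}$$

We can regard $\Delta$ as a random shift of the points, or as the unknown location of the integrand.

The Kronecker rule has $x_i=i\omega$ for some $\omega\in[0,1]^d$. We use either *equal weights* $w_i=1/n$, or *smooth weights* that sum to one and are proportional to $W(i/(n+1))$, where $W(t)=\exp(-1/(t(1-t)))$ on $(0,1)$. Both shifted estimates are unbiased. We write $\sigma_n(g;\omega)$ for their root mean square error. For almost every $\omega$ the shifted points have discrepancy $O(n^{-1+\epsilon})$ (Schmidt 1964), so they are RQMC points in the sense of Owen (2006).

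**Lemma 1.** *Let $1<q\le2$ for equal weights, or $0<q\le2$ for smooth weights. Then*

$$\int_{[0,1]^d}\sup_{m\ge n}\sigma_m(g;\omega)^q\,d\omega\le\frac{C_q}{n}\sum_{k\ne0}|\hat g(k)|^q .$$

*Proof:* Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. A rule with $m\ge n$ points has $|\mu_k|\le C_N(1+n\langle k\cdot\omega\rangle)^{-N}$. For equal weights this holds with $N=1$, by summing a geometric series. For smooth weights it holds for every $N$, by Poisson summation. In either case we may take $Nq>1$. Because $q\le2$, equation (3) gives $\sigma_m^q\le\sum_{k\ne0}|\hat g(k)|^q|\mu_k|^q$. For $k\ne0$ the quantity $k\cdot\omega$ is uniform modulo one, and $\int_0^1(1+n\langle t\rangle)^{-Nq}dt=O(1/n)$. $\square$

In the other direction, $n$ points cannot make all the $\mu_k$ small on a large difference set.

**Lemma 2.** *For any $n$ points, any real weights and any finite $B\subset\mathbb Z^d$,*

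$$\sum_{k\in B-B}|\mu_k|^2\ge\mu_0^2\,|B|/n .$$

*Proof:* The Hermitian matrix $(\mu_{k-l})_{k,l\in B}$ is a sum of $n$ matrices of rank at most one, and its trace is $|B|\mu_0$. Cauchy–Schwarz applied to its nonzero eigenvalues gives $|B|^2\mu_0^2\le n\sum_{k,l\in B}|\mu_{k-l}|^2$. Each difference occurs at most $|B|$ times. $\square$

## 4 Notation

The dimension $d\ge2$ is fixed. Points are written $x=(x^1,\dots,x^d)$, and $\|x\|$ is the Euclidean norm. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. Smooth means infinitely differentiable.

For $f\in L^2(\mathbb R^d)$ with compact support, $\hat f(\zeta)=\int f(x)e(-\zeta\cdot x)dx$. Such an $f$ gives two integrands on the cube: its *restriction*, and its *periodization* $\sum_{j\in\mathbb Z^d}f(x+j)$. They agree when $f$ is supported inside the cube. If $g$ is the periodization, then $\hat g(k)=\hat f(k)$. The Plancherel–Pólya inequality (Triebel 1983, Section 1.3.3) then gives

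$$\sum_{k\in\mathbb Z^d}|\hat g(k)|^q\le C\int|\hat f(\zeta)|^qd\zeta,\qquad 0<q\le2, \tag{4}$$

where $C$ depends only on $q$, $d$ and a bound on the support of $f$. For $1<q\le2$, inequality (4) also holds for the restriction. Indeed, multiplying $f$ by the indicator of a half-space acts on $\hat f$ through a Hilbert transform, which is bounded on $L^q$ by M. Riesz's theorem.

Subanalytic will always mean globally subanalytic. This class contains every function built from polynomials, and from analytic functions restricted to compact boxes, by arithmetic, composition, rational powers, maxima and indicators of inequalities. A function is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We use the following facts. For (S1) and (S3) see van den Dries & Miller (1996).

**(S1)** A subanalytic path is $C^1$ except at finitely many points. A subanalytic path in the image of a subanalytic map lifts to a subanalytic path in its domain.

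**(S2)** Let $Z_\theta$ be a uniformly bounded subanalytic family of sets of dimension at most $r$. Each $Z_\theta$ is the union of the images of at most $C$ subanalytic $C^1$ maps, defined on open unit cubes of dimension at most $r$, with derivatives bounded by $C$. Here $C$ does not depend on $\theta$. This is the Yomdin–Gromov theorem in the form of Pila & Wilkie (2006).

**(S3)** For a constructible $g(y,t)$ with $t\in(0,1)$, and an integer $\nu$, there is an $M$ with the following property. For every $y$, the interval $(0,1)$ can be cut at $M$ or fewer points so that, on each open piece, $g(y,\cdot)$ is $C^{\nu+1}$ and none of its derivatives of order $0,\dots,\nu+1$ changes sign.

**(S4)** The integral of a constructible function over some of its variables agrees, wherever it converges absolutely, with a constructible function of the others (Cluckers & Miller 2012).

## 5 Singularities on Analytic Manifolds

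Let $S\subset\mathbb R^d$ be a connected real analytic submanifold of codimension $c$, where $1\le c\le d$. Near any of its points there are orthogonal coordinates $x=(u,y)\in\mathbb R^{d-c}\times\mathbb R^c$ in which $S$ is a graph $y=\Phi(u)$. We take $u$ in an open ball $U$, with $\Phi$ analytic on a neighborhood of $\overline U$. The normal vectors are

$$\bigl(-\nabla(\eta\cdot\Phi)(u),\,\eta\bigr),\qquad \eta\in\mathbb R^c. \tag{5}$$

Let $r$ be the largest rank of the Hessian $\nabla^2(\eta\cdot\Phi)(u)$, over all $u$ and $\eta$. By analyticity, every open piece of $S$ gives the same $r$. The largest rank of the map (5) is $\kappa=c+r$. We have $r=0$ exactly when $S$ is an open subset of an affine subspace. When $c=d$, the manifold is a point and the variable $u$ is absent.

### 5.1 Growth conditions

We say that $f$ has a *singularity of order $A$ on $S$* if it is the sum of a smooth compactly supported function and finitely many terms $F(u,y-\Phi(u))$, each in its own graph coordinates. Every $F(u,v)$ must have compact support in $U\times\mathbb R^c$, be smooth for $v\ne0$, and satisfy

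$$|\partial_u^\alpha\partial_v^{\alpha'}F(u,v)|\le B_{\alpha,\alpha'}\|v\|^{-A-|\alpha'|} \tag{6}$$

for all multi-indices $\alpha$ and $\alpha'$. Thus only differentiation across $S$ makes the singularity worse. Throughout this section $A<c/2$, so $f\in L^2$. Negative $A$ is allowed.

For one such term, put $a(u,\eta)=\int F(u,v)e(-\eta\cdot v)dv$. Split $F$ smoothly into pieces on which $\|v\|$ is of order $2^{-j}$. Integration by parts bounds the contribution of piece $j$ to $\partial_u^\alpha a$ by $C2^{-j(c-A)}\min(1,2^j/\|\eta\|)^N$, for any $N$. Summing over $j$ gives

$$|\partial_u^\alpha a(u,\eta)|\le C_\alpha(1+\|\eta\|)^{A-c}. \tag{7}$$

The Fourier transform of the term at $\zeta=(\xi,\eta)$ is

$$\int a(u,\eta)\,e\bigl(-\eta\cdot\Phi(u)-\xi\cdot u\bigr)\,du. \tag{8}$$

We call the order *exact* if, near some point $(u_0,\Phi(u_0))$, the function $f$ differs by a smooth function from a single term for which

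$$|a(u_0,\eta)|\ge\gamma\|\eta\|^{A-c}\quad\text{for all large }\|\eta\|. \tag{9}$$

For example, let $S=\{h=0\}$, where $h$ is analytic and its derivative has rank $c$ on $S$. Let $b$ be smooth, compactly supported and not identically zero on $S$. Then $b\|h\|^{-A}$ has exact order $A$ when $A>0$. To see this, write $h=M(u,v)v$ with $M$ smooth and invertible near $v=0$. The leading term in $v$ is homogeneous, with a nonvanishing Fourier transform of degree $A-c$, and the remainder has order $A-1$. In the same way, when $c=1$, the jump $b1_{h>0}$ and the kink $b\max(h,0)$ have exact orders $0$ and $-1$.

We will write $\beta=c-A+r/2$, so that $\rho=\beta/\kappa$.

### 5.2 The error of Kronecker rules

We will show that $\hat f$ is concentrated on a set whose volume grows like that of a $\kappa$ dimensional cone. The rank of the Hessian need not be constant, so this cone may be singular. The next lemma lets us ignore the places where the rank drops.

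**Lemma 3.** *Let $\phi$ be real analytic on an open ball $U$, with Hessian $H$. Let $\ell$ be the largest rank of $H$, attained on the set $U_0$. For $u\in U_0$, call $(u+\ker H(u))\cap U$ the leaf through $u$. The leaves partition $U_0$, and both $\nabla\phi$ and $\ker H$ are constant on each leaf. Lebesgue measure on $U$ is a mixture $\int\pi_t\,dt$, where each $\pi_t$ is carried by one leaf and has there a positive polynomial density of degree at most $\ell$.*

*Proof:* The set $U_0$ is open, and by analyticity it has full measure. By the constant rank theorem, $G=\nabla\phi$ maps a neighborhood of any $u_0\in U_0$ onto an $\ell$ dimensional manifold, with connected fibers tangent to $\ker H$. Since $H$ is symmetric, $\ker H(u)$ is the normal space of that manifold at $G(u)$. It is therefore constant on each fiber, and the fibers are open pieces of affine subspaces. By analytic continuation, $G$ is constant on each whole leaf.

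Choose an $\ell$ dimensional transversal $u(t)$ through $u_0$ such that $G(u(t))$ is an injective immersion. Let the columns of $E(t)$ be a smooth orthonormal basis of $\ker H(u(t))$. Put $X(t,s)=u(t)+E(t)s$, for all $s$ such that this point lies in $U$. Then $G(X(t,s))=G(u(t))$, so $X$ is injective. Differentiating this identity shows that $H(X)E=0$ and that $H(X)\partial_tX$ has rank $\ell$.

It follows that $X\in U_0$, that $\ker H(X)$ is spanned by $E(t)$, and that $\det[\partial_tX,E]\ne0$. This determinant is a polynomial in $s$ of degree at most $\ell$. It has constant sign on the leaf, which is convex. The change of variables formula now gives the required mixture on the image of $X$, which is an open union of leaves. Cover $U_0$ by countably many such images, and omit from each one the leaves already covered. $\square$

**Lemma 4.** *Let $U_1\subset U$ be compact, let $0<q\le2$ and let $\epsilon>0$. There are $C$ and $N$ such that, for every $\eta\in\mathbb R^c$ and every smooth $a$ supported in $U_1$, the function $J(\xi)=\int a(u)e(-\eta\cdot\Phi(u)-\xi\cdot u)du$ satisfies*

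$$\int|J(\xi)|^qd\xi\le C\|a\|_{C^N}^q(1+\|\eta\|)^{r(1-q/2)+\epsilon}.$$

*Proof:* We may assume that $d'=d-c\ge1$. For $\|\eta\|\le1$, integration by parts suffices. Otherwise write $\eta=\lambda\theta$ with $\|\theta\|=1$, and apply Lemma 3 to $\phi=\theta\cdot\Phi$, for which $\ell\le r$. All constants below are uniform in $\lambda$ and $\theta$. For $u\in U_0$, let $G_u=\nabla\phi(u)$, let $P_u$ be the orthogonal projection on $\ker H(u)$, and put

$$\Lambda_u(\xi)=1+\|P_u(\xi+\lambda G_u)\|+\lambda^{-1/2}\|\xi+\lambda G_u\|.$$

We first show that for every $N$,

$$|J(\xi)|\le C_N\|a\|_{C^N}\sup_{u\in U_0}\Lambda_u(\xi)^{-N}. \tag{10}$$

Take a smooth $\chi$ with compact support in $U$ that equals one within distance $\delta_0$ of $U_1$. Take a smooth probability density $\psi$ supported in the ball of radius $\delta_0$. Put $\psi_\lambda(u)=\lambda^{d'/2}\psi(\lambda^{1/2}u)$ and $b_t=(\chi\pi_t)*\psi_\lambda$. Then $\int b_t\,dt=\chi*\psi_\lambda=1$ on $U_1$.

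Let $m_t$ be the mass of $\pi_t$ and $p_t$ its density. A leaf that meets the support of $\chi$ contains a relative ball of fixed radius. Since $p_t$ is a positive polynomial of bounded degree, all its derivatives on such a leaf are $O(m_t)$. Fix $u_t$ on the leaf and write $u=u_t+s+\lambda^{-1/2}v$, with $s$ parallel and $v$ orthogonal to the leaf. Then

$$b_t(u)=\lambda^{\ell/2}\int(\chi p_t)(u_t+s-\lambda^{-1/2}s')\,\psi(s'+v)\,ds'.$$

As a function of $(s,v)$ this has bounded support, and all its derivatives are $O(\lambda^{\ell/2}m_t)$.

On the support of $ab_t$, the point $u_t+s$ is within $\delta_0$ of $U_1$, and so it belongs to the leaf. Because $\nabla\phi$ is constant on the leaf, Taylor's formula gives

$$\lambda\phi(u)=\lambda\phi(u_t)+\lambda G_{u_t}\cdot(u-u_t)+\int_0^1(1-\tau)\,v^{\mathsf T}H(u_t+s+\tau\lambda^{-1/2}v)\,v\,d\tau.$$

The last term has bounded derivatives in $(s,v)$, and $du=\lambda^{-\ell/2}ds\,dv$. Integration by parts in $(s,v)$ therefore gives

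$$\Bigl|\int a\,b_t\,e(-\lambda\phi-\xi\cdot u)\,du\Bigr|\le C_N\|a\|_{C^N}\,m_t\,\Lambda_{u_t}(\xi)^{-N}.$$

Since $\int m_t\,dt=\mathrm{vol}(U)$, this proves (10).

Next we reduce the supremum in (10) to $O(\lambda^{r/2})$ terms. The sets $Z_\theta=\{(G_u,P_u):u\in U_0\}$ form a bounded subanalytic family. They have dimension at most $r$, because $(G_u,P_u)$ is constant on leaves. Parametrize $Z_\theta$ by (S2), and cut each parameter cube into subcubes with side of order $\lambda^{-1/2}$. From the image of each of these $O(\lambda^{r/2})$ subcubes select a point $(G_j,P_j)=(G_{u_j},P_{u_j})$.

Any $(G_u,P_u)$ is joined to some $(G_j,P_j)$ by a subanalytic $C^1$ path $(G(\tau),P(\tau))$ in $Z_\theta$, of length $O(\lambda^{-1/2})$. By (S1) this path lifts to a path $u(\tau)$ in $U_0$. Hence $PG'=PHu'=0$, except at finitely many $\tau$. It follows that

$$\|G_u-G_j\|+\|P_u-P_j\|=O(\lambda^{-1/2}),\qquad P_j(G_u-G_j)=\int(P_j-P)G'\,d\tau=O(\lambda^{-1}).$$

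These estimates give $\Lambda_{u_j}(\xi)\le C\Lambda_u(\xi)$ for all $\xi$.

Thus $|J|\le C_N\|a\|_{C^N}\Lambda^{-N}$, where $\Lambda=\min_j\Lambda_{u_j}$. Each set $\{\Lambda_{u_j}\le T\}$ has volume $O(\lambda^{\ell/2}T^{d'})$, so $\{\Lambda\le T\}$ has volume $O(\lambda^rT^{d'})$. Take $T=\lambda^{\epsilon/d'}$. By Hölder's inequality and Plancherel's theorem,

$$\int_{\Lambda\le T}|J|^q\le C\lambda^{(r+\epsilon)(1-q/2)}\|a\|_{L^2}^q.$$

Summing over dyadic ranges of $\Lambda$ bounds the rest of the integral by $C\|a\|_{C^N}^q\lambda^rT^{d'-Nq}$. This is $O(\|a\|_{C^N}^q)$ when $N$ is large. $\square$

**Lemma 5.** *If $f$ has a singularity of order $A<c/2$ on $S$, then $\hat f\in L^q$ for $1/\rho<q\le2$. Also, as $R\to\infty$,*

$$\int_{\|\zeta\|\ge R}|\hat f(\zeta)|^2d\zeta=O(R^{2A-c})=O(R^{\kappa-2\beta}). \tag{11}$$

*Proof:* It is enough to treat one term (8). By (7) and Lemma 4,

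$$\int|\hat f|^q\le C\int_{\mathbb R^c}(1+\|\eta\|)^{r-q\beta+\epsilon}d\eta.$$

This is finite for small $\epsilon$ when $q\beta>c+r$.

For (11), integration by parts shows that (8) decreases faster than any power of $\|\xi\|$ in the region $\|\xi\|\ge C(1+\|\eta\|)$. Outside that region, $\|\zeta\|\ge R$ forces $\|\eta\|\ge\gamma R$. There we use Plancherel's theorem in $\xi$, together with (7). $\square$

**Theorem 1.** *Let $f$ have a singularity of order $A<c/2$ on the analytic manifold $S$, and let $\rho$ be given by (2).*

*(a) Let $g$ be the restriction or the periodization of $f$, and use equal weights. For almost every $\omega$ and every $\epsilon>0$,*

$$\sigma_n(g;\omega)=O\bigl(n^{-\min(\rho,1)+\epsilon}\bigr).$$

*If $\omega$ is uniform and independent of $\Delta$, then $E(|\hat I-I|)$ satisfies the same bound.*

*(b) Let $g$ be the periodization of $f$, and use smooth weights. For almost every $\omega$ and every $\epsilon>0$, we have $\sigma_n(g;\omega)=O(n^{-\rho+\epsilon})$.*

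*Proof:* Take $q\le2$ larger than $\max(1/\rho,1)$ in case (a), and larger than $1/\rho$ in case (b). Lemma 5 and (4) give $\sum_k|\hat g(k)|^q<\infty$. By Lemma 1,

$$\sum_{j\ge1}j^{-2}\,2^j\sup_{n\ge2^j}\sigma_n(g;\omega)^q$$

has a finite integral over $\omega$. Hence $\sigma_n^q=O(n^{-1}\log^2n)$ almost everywhere. Now let $q$ decrease to its lower limit along a sequence. In case (a) we also have $q>1$, so $E(|\hat I-I|)\le(\int\sigma_n^q\,d\omega)^{1/q}=O(n^{-1/q})$. $\square$

The exceptional set of $\omega$ may depend on $f$. In part (a), the manifold may cross the boundary of the cube. For a finite sum of singularities on different manifolds, the smallest exponent applies.

### 5.3 A lower bound for all linear rules

We now place a fixed integrand in an unknown position. Let $\Theta$ be a uniformly distributed orthogonal matrix, and let $\tau\sim U[1,2]$ be independent of it. Let $f_{\tau,\Theta}$ be the periodization of $x\mapsto f(\Theta x/\tau)$. Its Fourier coefficients are $\tau^d\hat f(\tau\Theta k)$. The unknown location is already accounted for in (3).

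In this subsection $f$ has exact order $A$. Constants may depend on $f$, but not on the rule or on $n$. We first find a set on which $\hat f$ is large.

**Lemma 6.** *There is a smooth $\kappa-1$ dimensional piece $\Sigma$ of the unit sphere with the following properties. It has diameter at most $1/10$, and it lies in the graph, over a $\kappa-1$ dimensional subspace, of a smooth map with Lipschitz constant at most $1/10$. If $\Gamma$ is the cone over $\Sigma$, then for suitable $C_1$ and $\gamma_1$ the set*

$$\Omega=\{\zeta:\mathrm{dist}(\zeta,\Gamma)\le C_1,\ |\hat f(\zeta)|\ge\gamma_1\|\zeta\|^{-\beta}\}$$

*meets the annulus $R\le\|\zeta\|\le2R$ in volume at least $\gamma R^\kappa$, for all large $R$.*

*Proof:* Write $\phi_\theta=\theta\cdot\Phi$ for unit vectors $\theta$. By (7), condition (9) persists near $u_0$. We may therefore assume that $\nabla^2\phi_{\theta_0}(u_0)$ has rank $r$ for some $\theta_0$. Use orthogonal coordinates $u=(u',u'')$ centered at $u_0$, with $u''$ ranging over the kernel of this Hessian.

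Choose $V=\{\|u'\|<\delta,\|u''\|<\delta\}$ small enough that two conditions hold on it. First, for $\theta$ near $\theta_0$, the matrix $\partial_{u'}^2\phi_\theta$ differs from $\partial_{u'}^2\phi_{\theta_0}(0)$ by at most half the least singular value of the latter. Second, $|a(u,\eta)-a(0,\eta)|\le|a(0,\eta)|/2$ for large $\|\eta\|$.

Let $\chi(x)=\chi_1(u)\chi_2(y-\Phi(u))$ be a smooth cutoff with small support. Here $\chi_1\ge0$ is supported in $V$ and positive at $0$, and $\chi_2=1$ near $0$. Up to a rapidly decreasing function, $\widehat{\chi f}$ is given by (8) with amplitude $\chi_1a$.

Consider the frequencies $\zeta=\lambda(-\nabla\phi_\theta(t,0),\theta)$, with $\lambda>0$ and $(t,\theta)$ in a small neighborhood of $(0,\theta_0)$. Since $\partial_{u'}^2\phi_\theta$ is invertible, this parametrization is an immersion. For a small enough neighborhood, its image is a cone $\Gamma$ over a piece $\Sigma$ of the required form.

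At such a frequency, the phase in (8) is $-\lambda\Psi$, where $\Psi(u)=\phi_\theta(u)-u\cdot\nabla\phi_\theta(t,0)$. By Lemma 3, $\nabla\Psi$ vanishes on the leaf through $(t,0)$, and so $\Psi$ is constant there. This leaf is close to $\{u'=0\}$. It crosses each slice of $V$ with fixed $u''$ at one point $u^*$. By the first condition on $V$, the point $u^*$ is the only critical point on its slice, and it is nondegenerate with a fixed signature. Stationary phase in $u'$ (Hörmander 1990, Theorem 7.7.5) gives

$$|\widehat{\chi f}(\zeta)|=\lambda^{-r/2}\Bigl|\int\frac{\chi_1(u^*)\,a(u^*,\lambda\theta)}{|\det\partial_{u'}^2\phi_\theta(u^*)|^{1/2}}\,du''\Bigr|+O(\lambda^{-\beta-1}).$$

When $r=0$ the phase is constant and this formula is immediate. By (9) and the second condition on $V$, we get $|\widehat{\chi f}(\zeta)|\ge\gamma\|\zeta\|^{-\beta}$ for all large $\zeta\in\Gamma$.

It remains to remove $\chi$. This needs care, because other parts of $S$ can cause cancellation in $\hat f$. Choose a $1$-separated set $\mathcal Z\subset\Gamma\cap\{4R/3\le\|\zeta\|\le5R/3\}$ with cardinality of order $R^\kappa$. Put

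$$w(\zeta)=\sum_{\zeta'\in\mathcal Z}|\hat\chi(\zeta'-\zeta)|,\qquad G(\zeta)=R^\beta|\hat f(\zeta)|\,1_{R\le\|\zeta\|\le2R}.$$

Then $w\le C$ and $\int w\le CR^\kappa$, while $\int G^2\le CR^\kappa$ by (11). We have $\widehat{\chi f}=\hat\chi*\hat f$, where $\hat\chi$ decreases rapidly and $\hat f$ is bounded. Summing over $\mathcal Z$ therefore gives $\int Gw\ge3\gamma_0R^\kappa$ for some $\gamma_0>0$ and all large $R$.

By Cauchy–Schwarz, the region farther than $C_1$ from $\Gamma$ contributes at most $CR^\kappa(\int_{\|\zeta\|>C_1}|\hat\chi|)^{1/2}$ to this integral. The region where $|\hat f|<\gamma_1\|\zeta\|^{-\beta}$ contributes at most $C\gamma_1R^\kappa$. Choose $C_1$ and $\gamma_1$ so that each contribution is at most $\gamma_0R^\kappa$. Then $\int_\Omega Gw\ge\gamma_0R^\kappa$, and Cauchy–Schwarz gives the stated volume. $\square$

Put $s=d-\kappa$. For nonzero $k\in\mathbb Z^d$, let $k^*=k/\|k\|$, and let $\delta_k$ be the power of two in $(1/(2\|k\|),1/\|k\|]$. Let $E_k$ be the event that $\tau\Theta k\in\Omega$.

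**Lemma 7.** *There is an $R_0$ such that, for $\|k\|,\|l\|\ge R_0$,*

$$\Pr(E_k)\ge\gamma\delta_k^s,\qquad \Pr(E_k\cap E_l)\le\frac{C\,\delta_k^s\,\delta_l^s}{\max(\|k^*-l^*\|,\delta_k,\delta_l)^s}.$$

*Proof:* The vector $\tau\Theta k$ has a density of order $\|k\|^{-d}$ on the annulus with radii $\|k\|$ and $2\|k\|$. Lemma 6 then gives the first bound.

For the second, assume $\delta_l\le\delta_k$ and put $D=\|k^*-l^*\|$. On $E_l$, the point $\Theta l^*$ is within $C_2\delta_l$ of $\Sigma$, which has probability $O(\delta_l^s)$. The same holds for $k$. This settles the cases $s=0$ and $D\le4C_2\delta_k$. In the remaining cases, $E_k\cap E_l$ is empty if $\kappa=1$, because $\Sigma$ is then a point. For large $R_0$ it is also empty if $D>1/2$.

So suppose that $\kappa\ge2$ and $4C_2\delta_k<D\le1/2$. Condition on a value of $\Theta l^*$ lying within $C_2\delta_l$ of a point $p\in\Sigma$. Then $\Theta k^*$ is uniform on a $d-2$ dimensional sphere with radius of order $D$. For $E_k$ to occur, $\Theta k^*$ must be within $C_2\delta_k$ of

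$$\{x\in\Sigma:\bigl|\,\|x-p\|-D\,\bigr|\le2C_2\delta_k\}.$$

This set is covered by $O((D/\delta_k)^{\kappa-2})$ balls of radius $O(\delta_k)$. To see this, take a $(\delta_k/D)$-net of directions in the base of the graph containing $\Sigma$. Along each lifted ray from $p$, the distance to $p$ increases at rate at least $1/2$, so one ball per direction suffices. Each ball has conditional probability $O((\delta_k/D)^{d-2})$. The conditional probability of $E_k$ is therefore $O((\delta_k/D)^s)$. $\square$

Lemma 2 places some of the mass $|\mu_k|^2$ near every $\kappa$ dimensional subspace. It does not apply to the curved cone $\Gamma$, which is not a difference set. The next proof transfers the conclusion from subspaces to random copies of $\Gamma$.

**Theorem 2.** *Let $f$ have a singularity of exact order $A<c/2$ on the analytic manifold $S$, and suppose that $\int f\ne0$. There is a $\gamma>0$ such that, for every $n\ge2$, all points $x_1,\dots,x_n$ and all real weights $w_1,\dots,w_n$,*

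$$\Pr\bigl(\sigma(f_{\tau,\Theta})\ge\gamma n^{-\rho}\bigr)\ge\frac{\gamma}{\log n}.$$

*Proof:* If $|\mu_0-1|\ge1/2$, then (3) gives $\sigma\ge|\int f|/2$. If $|\mu_k|\ge1$ for one of the finitely many $k$ with $0<\|k\|<R_0$, then $\sigma\ge|\hat f(\tau\Theta k)|$. Since $\hat f$ is analytic and not identically zero, this exceeds a fixed positive constant with probability at least $1/2$. We may therefore assume that neither case occurs.

Let $R=C_3n^{1/\kappa}$, let $\mathcal K=\{k:R_0\le\|k\|\le R\}$, and put $b_k=|\mu_k|^2$. For a $\kappa$ dimensional subspace $V$, let $B$ consist of the integer points of norm at most $R/2$ that lie within $\sqrt d$ of $V$. Then $|B|\ge\gamma R^\kappa$, uniformly in $V$. The frequencies with $\|k\|<R_0$ contribute a bounded amount to the sum in Lemma 2. So for $C_3$ large enough,

$$\sum_{k\in\mathcal K}b_k\,1\{\mathrm{dist}(k^*,V)\le4\sqrt d\,\delta_k\}\ge1\quad\text{for every }V. \tag{12}$$

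Let $Q_k$ be the half-open dyadic cube of side $\delta_k$ that contains $k^*$. Choose numbers $m_k$, for $k\in\mathcal K$, to maximize $m=\sum_km_k$ subject to

$$0\le m_k\le b_k\delta_k^s,\qquad\sum_{k:\,Q_k\subseteq Q}m_k\le\mathrm{side}(Q)^s \tag{13}$$

for all dyadic cubes $Q$ of side at most one. Call $Q$ full if its constraint is an equality. The maximal full cubes are disjoint, so the sum of $\mathrm{side}(Q)^s$ over them is at most $m$. Let $\mathcal K'$ consist of those $k$ for which $Q_k$ lies in no full cube. By maximality, $m_k=b_k\delta_k^s$ for $k\in\mathcal K'$.

Now choose $V$ uniformly at random. It passes within $\delta$ of a given unit vector with probability $O(\delta^s)$. Hence the probability that some $k\notin\mathcal K'$ contributes to (12) is at most $C\sum\mathrm{side}(Q)^s\le Cm$, where the sum is over maximal full cubes. The expected contribution of $\mathcal K'$ to (12) is at most $C\sum_{k\in\mathcal K'}b_k\delta_k^s\le Cm$. Since (12) always holds, Markov's inequality gives $1\le2Cm$. Thus $m$ is bounded below by a positive constant.

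We return to $\tau$ and $\Theta$, and put $X=\sum_km_k\delta_k^{-s}1_{E_k}$. By Lemma 7, $E(X)\ge\gamma m$ and

$$E(X^2)\le C\sum_{k,l}\frac{m_km_l}{\max(\|k^*-l^*\|,\delta_k,\delta_l)^s}.$$

Fix $k$ and $j\ge0$. If the maximum here is at most $2^{-j}$, then $Q_l$ lies in one of a bounded number of dyadic cubes of side $2^{-j}$. By (13), such $l$ have total mass $O(2^{-js})$. Also $m=O(1)$, and only $O(\log R)$ values of $j$ occur. Therefore $E(X^2)\le Cm\log R$. The Paley–Zygmund inequality now gives $\Pr(X\ge\gamma)\ge\gamma/\log n$.

Finally, (3), (13) and the definition of $\Omega$ give

$$\sigma(f_{\tau,\Theta})^2\ge\sum_{k\in\mathcal K}b_k|\hat f(\tau\Theta k)|^2\ge\gamma_1^2(2R)^{-2\beta}X.$$

Since $R^{-\beta}$ is a constant multiple of $n^{-\rho}$, the theorem follows. $\square$

The bound holds for every realization of a random rule. It therefore applies to scrambled nets, to lattice rules, and to importance sampling from any density chosen without knowing the position of $f$.

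**Corollary 1.** *Under the conditions of Theorem 2, for each fixed $0<q\le1/\rho$,*

$$\inf\ \bigl(E(\sigma(f_{\tau,\Theta})^q)\bigr)^{1/q}=n^{-\rho+o(1)},$$

*where the infimum is over all rules with $n$ points and arbitrary real weights.*

*Proof:* Theorem 2 gives the lower bound. For $q'$ slightly above $1/\rho$, Lemma 5 and (4) bound the $\ell^{q'}$ sum of the Fourier coefficients of $f_{\tau,\Theta}$, uniformly in $\tau$ and $\Theta$. By Lemma 1 with smooth weights, and Fubini's theorem, some $\omega$ has $E(\sigma_n^{q'})\le C/n$. Jensen's inequality passes from $q'$ to $q$. $\square$

Some restriction on $q$ is needed. Apply Lemma 2 instead to the integer points in a ball of radius $Cn^{1/d}$, and use the first bound of Lemma 7. Since $2\beta+s=d+c-2A$, every rule has $E(\sigma^2)\ge\gamma n^{-1-(c-2A)/d}$. When $\kappa<d$, rare orientations thus dominate the mean square error of a good rule. A variance calculation that averages over orientation cannot detect $\kappa$.

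## 6 A Nonlinear Estimate for Subanalytic Integrands

We now drop the manifold and the growth conditions, and assume only that $f$ is constructible and belongs to $L^p[0,1]^d$. Fix $\epsilon>0$ and a level $m$, and put

$$\nu=1+\lceil2d/\epsilon\rceil,\qquad K=\lceil2^{\epsilon m/(2d)}\rceil.$$

Then $K^{\nu-1}\ge2^m$. Let $\Delta\sim U[0,1]^d$, and read all arguments modulo one.

For a function $g$ of one variable, let $t_{l,i}=\Delta^1+i2^{-l}$ and $T_lg=2^{-l}\sum_{0\le i<2^l}g(t_{l,i})$. For $l\ge1$ define the scaled differences

$$D_{l,i}\,g=(-1)^{i+1}2^{-l-\nu}\sum_{j=0}^\nu(-1)^j\binom\nu jg(t_{l,i+j}),\qquad0\le i<2^l.$$

Shifting the summation index shows that $\sum_iD_{l,i}g=2^{-l}\sum_i(-1)^{i+1}g(t_{l,i})$. Hence

$$\sum_iD_{l,i}g=T_lg-T_{l-1}g,\qquad|D_{l,i}g|\le2^{-l}\max_j|g(t_{l,j})|. \tag{14}$$

Let $\operatorname{top}_K$ of a list be the sum of its $K$ entries of largest absolute value. Ties are broken by position, and a shorter list is summed in full. We define estimates $\mathcal A_bf$, for $0\le b\le m$, by recursion on the number of variables. A function of no variables is its own estimate. Otherwise, let $\tilde g_b(t)=\mathcal A_bf(t,\cdot)$, computed with the remaining components of $\Delta$, and set

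$$\mathcal A_bf=\tilde g_b(\Delta^1)+\sum_{l=1}^b\operatorname{top}_K\bigl(D_{l,i}\,\tilde g_{b-l}:0\le i<2^l\bigr). \tag{15}$$

The numbers $\nu$ and $K$ stay fixed during the recursion. The final estimate $\hat I=\mathcal A_mf$ uses $f$ only on the shifted grids $\Delta+\prod_j2^{-l_j}\mathbb Z$ with $\sum_jl_j\le m$. These points do not depend on $f$, and their number $n$ lies between $2^m$ and $(m+1)^d2^m$.

**Lemma 8.** *Suppose that $|\tilde y_i-y_i|\le\delta$ for all $i$, and let $\mathcal J$ be a set of at most $K$ indices. Then*

$$\Bigl|\operatorname{top}_K(\tilde y)-\sum_iy_i\Bigr|\le3K\delta+\sum_{i\notin\mathcal J}|y_i|.$$

*Proof:* Let $\mathcal J'$ be the set of selected indices. The left side is at most $K\delta+\sum_{i\notin\mathcal J'}|y_i|$. Since $\sum_{\mathcal J'}|\tilde y_i|\ge\sum_{\mathcal J}|\tilde y_i|$, we have $\sum_{\mathcal J'}|y_i|\ge\sum_{\mathcal J}|y_i|-2K\delta$. Passing to complements finishes the proof. $\square$

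**Lemma 9.** *Let $g\in L^p[0,1]$, with $1\le p\le\infty$, have the property in (S3) with $M$ cut points. Suppose that $K\ge(M+1)(\nu+3)$. For each $l\ge1$ and each $\Delta^1$ there is a set $\mathcal J$ of at most $K$ indices with*

$$\sum_{i\notin\mathcal J}|D_{l,i}g|\le C2^{-m}\|g\|_p.$$

*For $l\ge0$, the random variable $T_lg-\int g$ has $L^p$ norm at most $C2^{-l(1-1/p)}\|g\|_p$. The constants depend only on $M$ and $\nu$.*

*Proof:* Count $0$ as a further cut point on the circle. Let $t$ be at distance $\delta>0$ from the cut points, and let $0\le j\le\nu$. On the piece containing $t$, the function $g^{(j)}$ is monotone and has constant sign. So $|g^{(j)}|\ge|g^{(j)}(t)|$ on an interval of length $\delta$ on one side of $t$. Integrate $g^{(j)}$ against a smooth bump scaled to that interval, and integrate by parts $j$ times. Hölder's inequality gives

$$|g^{(j)}(t)|\le C\delta^{-j-1/p}\|g\|_p. \tag{16}$$

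Put $h=2^{-l}$, and let $L\ge1$ be the largest integer with $(M+1)(2L+\nu+1)\le K$. Let $\mathcal J$ contain those $i$ for which $[t_{l,i},t_{l,i+\nu}]$ comes within $Lh$ of a cut point. Then $|\mathcal J|\le K$. For each integer $a\ge L$, at most $2(M+1)$ of the other intervals are at a distance in $[ah,(a+1)h)$ from the cut points. For these,

$$|D_{l,i}g|\le h^{1+\nu}\sup|g^{(\nu)}|\le Ca^{-\nu}\|g\|_p$$

by (16). Summing over $a$ gives $CL^{1-\nu}\|g\|_p\le C2^{-m}\|g\|_p$.

For the second claim, each dyadic cell of length $h$ contains one of the points $t_{l,i}$, uniformly distributed in that cell. A bounded number of cells lie within $h$ of a cut point. Each of these contributes an error with $L^p$ norm at most $2h^{1-1/p}\|g\|_p$. The other cells form at most $M+1$ runs. On each run $g$ is monotone and, by (16), bounded by $Ch^{-1/p}\|g\|_p$. The error on a run is at most $h$ times the variation of $g$ there. $\square$

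For $1\le j\le d$, let $f_j(x^1,\dots,x^j)$ be the integral of $f$ over its last $d-j$ variables, in the constructible version given by (S4). Let $M(f)$ be a number that serves in (S3) for every $f_j$, viewed as a function of $x^j$.

**Theorem 3.** *Let $f$ be a constructible function in $L^p[0,1]^d$, where $1\le p\le\infty$, and let $\hat I=\mathcal A_mf$. Then for $m\ge m_0$,*

$$\|\hat I-I\|_{L^p(\Delta)}\le C\,n^{-1+1/p+\epsilon}\,\|f\|_p, \tag{17}$$

*where $C$ and $m_0$ depend only on $d$, $\epsilon$ and $M(f)$. If $f$ is bounded, then $|\hat I-I|\le Cn^{-1+\epsilon}\sup|f|$ for every value of $\Delta$.*

*Proof:* Write $M=M(f)$, and take $m$ large enough that $K\ge(M+1)(\nu+3)$. We show by induction on $j$ that every function $f$ of $j\le d$ variables with this value of $M$ satisfies

$$\Bigl\|\mathcal A_bf-\int f\Bigr\|_{L^p(\Delta)}\le C_j\,2^{-b(1-1/p)}\|f\|_p,\qquad0\le b\le m,$$

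where $C_j=(C(m+1)K)^j$. For $j=0$ the error is zero.

For the induction step, let $g=f_1$ and $\varepsilon_b=\tilde g_b-g$. The induction hypothesis applies to $f(t,\cdot)$ for almost every $t$. Each $t_{l,i}$ is uniform and independent of the other components of $\Delta$. By Fubini's theorem,

$$\|\varepsilon_{b-l}(t_{l,i})\|_{L^p(\Delta)}\le C_{j-1}2^{-(b-l)(1-1/p)}\|f\|_p.$$

Taking the maximum over the $2^l$ values of $i$ costs at most a factor $2^{l/p}$. Hence $\delta_l=2^{-l}\max_i|\varepsilon_{b-l}(t_{l,i})|$ has $L^p$ norm at most $C_{j-1}2^{-b(1-1/p)}\|f\|_p$, for every $0\le l\le b$.

By (14), $T_bg=g(\Delta^1)+\sum_{l=1}^b\sum_iD_{l,i}g$. Compare this with (15) term by term, using Lemmas 8 and 9. This gives

$$\Bigl|\mathcal A_bf-\int f\Bigr|\le\delta_0+\sum_{l=1}^b\bigl(3K\delta_l+C2^{-m}\|g\|_p\bigr)+\Bigl|T_bg-\int g\Bigr|.$$

Take $L^p$ norms, and use Lemma 9 and $\|g\|_p\le\|f\|_p$. This completes the induction.

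Now (17) follows from $K^d=O(2^{\epsilon m/2})$ and the bounds on $n$. If $f$ is bounded, then all of its partial integrals exist everywhere, and the same argument applies to each $\Delta$ with supremum norms. $\square$

No method using $n$ function values can improve the exponent $1-1/p$ in the uniform bound (17). Cut the cube into $2n$ equal slabs along $x^1$. When the method is run on the zero function, some slab is missed with probability at least $1/2$. Let $f$ be $(2n)^{1/p}$ times the indicator of that slab. Then $\|f\|_p=1$, and we may take $M(f)=2$. When the slab is missed, the method returns the same value for $f$ and $-f$. So for one of them, the error is at least $(2n)^{-1+1/p}$ with probability at least $1/4$.

## 7 Discussion

For singularities on analytic manifolds, we can now say how much RQMC gains over MC. The gain in the exponent is $(c/2-A)/\kappa$, and by Corollary 1 no linear rule gains more. For a Coulomb singularity between two particles, multiplied by a smooth function of any fixed number of particles, the rate is $n^{-2/3+\epsilon}$. When the singular set depends on a few unknown linear combinations of the variables, a Kronecker sequence benefits without our having to find them.

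Theorems 2 and 3 separate the choice of points from the way their values are combined. For the indicator of a ball, linear rules are held to the exponent $1/2+1/(2d)$ under the criterion of Corollary 1. The estimate (15) is just as nonadaptive, and it has error $O(n^{-1+\epsilon})$ in every fixed dimension.

These results have limits. They are asymptotic, and although the exponents need not depend on $d$, the constants do. The estimate (15) is in general biased, and we expect its constants to be large. Condition (6) involves derivatives of all orders, whereas Owen (2006) needs at most one derivative in each variable and covers every RQMC method.

Theorem 2 concerns the mean square over location. It makes no claim about weaker averages over location, and we do not know whether its factor $1/\log n$ can be removed. Nor have we found the best linear exponent for singular sets with corners or cusps.
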